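# Full Swap Regret and Hyperplane Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider swap regret in games whose payoffs are inner products of $d$-dimensional action embeddings. Fishelson et al. (2025) bounded it by $\tilde O(T^{(d+1)/(d+3)})$, whatever the number of actions. We give an efficient algorithm with swap regret $O(T^{d/(d+2)}\log T)$ for every $d\ge2$. We also prove a lower bound of $\tilde\Omega(T^{(d+1)/(d+5)})$, so the optimal exponent is $1-\Theta(1/d)$.

The same algorithm minimizes full swap regret against convex losses, and there we determine the optimal exponent in every dimension. It is $d/(d+1)$ for Lipschitz convex losses and $(d+1)/(d+3)$ for smooth convex losses. These exponents were previously known only for $d=1$.

## 1 Introduction

A learner has low swap regret if no rule of the form "whenever you played $x$, play $\phi(x)$ instead" would have helped it much. This guarantee leads repeated play to correlated equilibrium. With $n$ actions, the algorithm of Blum and Mansour (2007) has swap regret $\tilde O(\sqrt{nT})$, which says nothing when $n$ is huge. The dependence on $n$ can be made polylogarithmic, but in general only at the price of a nearly linear dependence on $T$ (Dagan et al., 2024; Peng and Rubinstein, 2024).

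Fishelson et al. (2025) showed that low-dimensional structure restores polynomial rates. We ask what the right exponents are.

### 1.1 Structured games

In a *$d$-dimensional structured game*, the Learner's actions are vectors $v_1,\dots,v_n$ in the unit ball of $\mathbb R^d$. The Adversary's actions are also vectors in this ball, and the Learner's payoff is the inner product. Our first result lowers the exponent $(d+1)/(d+3)$ of Fishelson et al. (2025, Theorem 1).

**Theorem 1.** *For $d\ge2$, the Learner can guarantee swap regret $O(T^{d/(d+2)}\log T)$ in every $d$-dimensional structured game, against every Adversary. The hidden constant is absolute. Given the oracles of Section 2, each round takes time $\mathrm{poly}(d,T)$.*

For $d=2$ the rate falls from $T^{3/5}$ to $\sqrt T\log T$, which is optimal up to the logarithm. When both players run the algorithm, we get the usual consequence.

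**Corollary 2.** *If both players' payoffs are $d$-dimensional, with $d\ge2$, uncoupled dynamics reach an $\epsilon$-correlated equilibrium in $\tilde O_d(\epsilon^{-(d+2)/2})$ rounds.*

This saves a factor of $\epsilon^{-1/2}$. We also show that the power of $1/\epsilon$ needed for average swap regret $\epsilon$ must grow linearly with $d$.

**Theorem 3.** *Fix $d\ge4$. For all large $T$, there is a $d$-dimensional structured game in which an oblivious Adversary forces every Learner to have expected swap regret at least $T^{(d+1)/(d+5)}/(\log T)^{O(d)}$.*

### 1.2 Full swap regret for convex losses

Let $\mathcal K$ be a compact convex subset of the unit ball of $\mathbb R^d$. In round $t$ the learner picks a finitely supported distribution $\mathbf x_t$ on $\mathcal K$ and then sees a loss $\ell_t$. Its *full swap regret* is
$$\mathsf{FullSwapReg}=\sup_{\phi:\mathcal K\to\mathcal K}\sum_{t=1}^T\mathbb E_{x\sim\mathbf x_t}\big[\ell_t(x)-\ell_t(\phi(x))\big].$$

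**Theorem 4.** *For $1$-Lipschitz losses, the following bounds hold for the worst-case full swap regret.*

| Losses | Fishelson et al. (2025) | Our upper bound | Our lower bound |
|---|---|---|---|
| convex | $\tilde O(T^{\frac{d+1}{d+2}})$ | $O(T^{\frac d{d+1}}\log T)$ | $T^{\frac d{d+1}-o(1)}$ |
| convex and $1$-smooth | $\tilde O(T^{\frac{d+2}{d+4}})$ | $O(T^{\frac{d+1}{d+3}}\log T)$ | $T^{\frac{d+1}{d+3}-o(1)}$ |
| linear, $d\ge2$ | $\tilde O(T^{\frac{d+1}{d+3}})$ | $O(T^{\frac d{d+2}}\log T)$ | $\tilde\Omega(\sqrt T+T^{\frac{d+1}{d+5}})$ |

*The upper bounds hold for every $\mathcal K$. The lower bounds hold for fixed $d$ and suitable $\mathcal K$. In the first two rows, the factor lost is $\exp(O_d((\log\log T)^2))$.*

Fishelson et al. obtained the exponent $d/(d+1)$ under strong convexity. The first row shows that convexity is enough. The third row is not tight, and we leave the gap open.

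**Question 1.** For $d\ge3$, what is the optimal exponent for linear losses?

**Algorithmic techniques.** If the near-minimizers of a convex loss form a small set, the loss grows quickly away from that set. Noise then has little effect, and a large learning rate is safe. If they form a long set, the learning rate must be small, but a long set meets one of a few fixed hyperplanes. We therefore discretize slices of $\mathcal K$ spaced $r$ apart, for every dyadic $r$, with learning rate proportional to $1/r$. Each scale costs about as much as one $(d-1)$-dimensional problem.

**Lower bound techniques.** Our adversaries traverse a dyadic grid. From the adversary's randomness alone we build a swap function that, in conditional expectation, improves *every* action in *every* round. No analysis of the learner's strategy is then needed.

### 1.3 Related work

**Swap regret in low dimension.** The closest work is by Hu, Schneider and Wu (2026), who proved $O(\sqrt T\log T)$ for convex losses on an interval. The idea of keeping bins at all scales, matched to the width of the loss, is theirs. Their analysis decomposes losses into V-shaped functions, which is specific to one dimension. We use sublevel sets and slices instead.

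**Forecasting.** Hu and Wu (2024) give $\tilde O(\sqrt T)$ swap regret to all agents acting on a binary forecast. This covers two-dimensional games in which the Adversary's vectors lie on a line. The multi-dimensional bounds of Rivkin et al. (2026) grow polynomially with the number of actions.

**Restricted swaps.** Anagnostides et al. (2026) obtain $O(d\sqrt T)$ regret against linear swap functions. Theorem 3 shows that no $O_d(\sqrt T)$ bound is possible against all swap functions.

**Lower bounds.** The tree-based bounds of Dagan et al. (2024) and Peng and Rubinstein (2024) need a dimension that grows with $T$. So do the calibration bounds of Tang (2026), which test predictions against hidden random vectors, an idea Tang credits to Zou. Our random swap functions play a similar role. The skipping in Section 6.2 is related to the early stopping of Qiao and Valiant (2021). We know of no earlier lower bound above $\sqrt T$ for these swap regret problems in fixed dimension.

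## 2 Preliminaries

### 2.1 Losses and oracles

Norms are Euclidean unless marked otherwise, $\Pi_C$ is the projection onto $C$, and $T\ge3$. We use three classes of losses, each closed under convex combinations:

- $\mathcal L_{\rm cvx}$ consists of the convex $1$-Lipschitz functions.
- $\mathcal L_{\rm sm}$ consists of the functions $f$ such that every $x$ has a gradient $g$, with $\|g\|\le1$, satisfying $0\le f(y)-f(x)-\langle g,y-x\rangle\le\frac12\|y-x\|^2$ for all $y$ in the domain.
- $\mathcal L_{\rm lin}$ consists of the functions $\langle g,\cdot\rangle+c$ with $\|g\|\le1$.

For running times, we assume that we can project onto $\mathcal K$ and onto its intersections with hyperplanes. This is used only in preprocessing. In a structured game, $\mathcal K=\mathrm{conv}\{v_1,\dots,v_n\}$. There, like Fishelson et al., we also assume an oracle that returns a mixed strategy $\lambda(x)$ with mean embedding $x$, for any $x\in\mathcal K$.

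### 2.2 Sets of near-minimizers

The next lemma uses the projection argument of Dudley (1974) and Bronshteyn and Ivanov (1975).

**Lemma 5.** *Let $C$ be a nonempty compact convex subset of the unit ball of $\mathbb R^k$, with $k\ge1$, and let $\epsilon\in(0,1]$. For each class there is a set $P(C)\subseteq C$ such that $\min_{P(C)}f\le\min_Cf+\epsilon$ for all $f$ in the class. Its size is at most $2^{O(k)}$ times $\epsilon^{-k}$ for $\mathcal L_{\rm cvx}$, $\epsilon^{-k/2}$ for $\mathcal L_{\rm sm}$, and $\epsilon^{-(k-1)/2}$ for $\mathcal L_{\rm lin}$.*

*Proof.* For $\sigma\le1$, every point of $\mathbb R^k$ is within $\sigma$ of the lattice $(\sigma/\sqrt k)\mathbb Z^k$. By a volume comparison, at most $2^{O(k)}\sigma^{-k}$ lattice points are within $\sigma$ of the ball of radius $2$. At most $2^{O(k)}\sigma^{-(k-1)}$ are within $\sigma$ of its boundary sphere.

For $\mathcal L_{\rm cvx}$, project the first set onto $C$ with $\sigma=\epsilon$. The result is an $\epsilon$-net of $C$.

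For the other classes take $\sigma=\sqrt\epsilon$. Let $x^*$ minimize $f$ and have gradient $g$. Suppose $v=x^*-sg+e$ with $s\ge1$ and $\|e\|\le\sigma$, and put $x=\Pi_C(v)$. The inequality $\langle v-x,x^*-x\rangle\le0$ gives
$$s\langle g,x-x^*\rangle+\tfrac12\|x-x^*\|^2\le\langle e,x-x^*\rangle-\tfrac12\|x-x^*\|^2\le\epsilon/2 .$$
For $\mathcal L_{\rm sm}$, project the first set and use $s=1$. For $\mathcal L_{\rm lin}$, project the second set. If $g\neq0$, use an $s\ge1$ with $\|x^*-sg\|=2$; if $g=0$, any point works. ∎

When $k=0$, the set $C$ is a point and we put $P(C)=C$.

## 3 Reducing Structured Games to Linear Losses

We use the reduction of Fishelson et al. (2025, Section 3).

**Lemma 6.** *An algorithm with full swap regret $R$ for $\mathcal L_{\rm lin}$ on $\mathrm{conv}\{v_1,\dots,v_n\}$ yields a Learner with swap regret at most $R$.*

*Proof.* Play $\mathbb E_{x\sim\mathbf x_t}\lambda(x)$, and pass the negated payoff to the algorithm as its loss. A swap $\phi:[n]\to[n]$ gains exactly as much as the map $x\mapsto\sum_i\lambda_i(x)v_{\phi(i)}$ from $\mathcal K$ to itself. ∎

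Thus Theorem 1 follows from the upper bound in the third row of Theorem 4. Conversely, Theorem 3 implies the lower bound in that row, together with the standard $\Omega(\sqrt T)$ bound for external regret. That standard bound also covers $d=1$ in the other rows.

## 4 Algorithmic Template: Bins with Individual Learning Rates

A *bin* $b$ is an action $x_b\in\mathcal K$ together with a rate $\eta_b\in(0,\frac12]$. Different bins may share an action. A finite family $\mathcal B$ of bins is *$\gamma$-adequate* for a class $\mathcal L$ if every $f\in\mathcal L$ has a bin $b$ with
$$f(x_b)-f(z)+\eta_b\|z-x_b\|^2\le\gamma\qquad\text{for all }z\in\mathcal K.\tag{1}$$

As in Blum and Mansour (2007), each bin runs its own external regret algorithm. We combine the bins by a minimax step in the style of Blackwell (1956). Fix an $\epsilon$-net $Z$ of $\mathcal K$.

**Algorithm 1.** In round $t$:

1. For each bin $b$, define a distribution on $Z$ by
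$$q_{b,t}(z)\propto\exp\Big(\eta_b\sum_{s<t}w_s[b]\big(\ell_s(x_b)-\ell_s(z)\big)\Big).$$
Put $\Phi_{b,t}(f)=\mathbb E_{z\sim q_{b,t}}\big[f(x_b)-f(z)+\eta_b\|z-x_b\|^2\big]$.
2. Find a distribution $w_t$ on $\mathcal B$ with $\sum_bw_t[b]\,\Phi_{b,t}(f)\le\gamma$ for all $f\in\mathcal L$.
3. Play the distribution of $x_b$ for $b\sim w_t$.

**Theorem 7.** *Let $\mathcal L$ be one of the three classes, and let $\mathcal B$ be $\gamma$-adequate for it. Then Step 2 is always feasible, and*
$$\mathsf{FullSwapReg}\le(\gamma+\epsilon)T+\ln|Z|\sum_{b\in\mathcal B}\frac1{\eta_b}.$$

The proof is in Appendix A.

## 5 Upper Bounds by Slicing

Set $m=d-1$ for $\mathcal L_{\rm cvx}$, $m=(d-1)/2$ for $\mathcal L_{\rm sm}$, and $m=(d-2)/2$ for $\mathcal L_{\rm lin}$. Let $\epsilon\le1$ be a power of two.

A *slice at scale $r$* is a nonempty set $C=\mathcal K\cap\{x:x_i=c\}$ with $i\in[d]$ and $c\in r\mathbb Z$. Dropping coordinate $i$ places $C$ in the unit ball of $\mathbb R^{d-1}$ and preserves each loss class. So Lemma 5 gives $|P(C)|\le2^{O(d)}\epsilon^{-m}$.

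We use two kinds of bins:

- for each $r\in\{1,\frac12,\dots,\epsilon\}$ and each slice $C$ at scale $r$, a bin of scale $r$ at every point of $P(C)$;
- a bin of scale $\epsilon$ at every point of $P(\mathcal K)$.

A bin of scale $r$ has rate $\epsilon/(4\sqrt d\,r)$.

**Lemma 8.** *This family is $6\epsilon$-adequate, and $\sum_b1/\eta_b\le2^{O(d)}\epsilon^{-(m+1)}\log(2/\epsilon)$.*

*Proof.* There are at most $3d/r$ slices at scale $r$, so each scale contributes $2^{O(d)}\epsilon^{-(m+1)}$ to the sum. By Lemma 5, the bins at $P(\mathcal K)$ obey the same bound.

Now fix $f$ with minimizer $x^*$. Write $\Delta(z)=f(z)-f(x^*)$ and
$$\mathcal S=\{x\in\mathcal K:\Delta(x)\le\epsilon\},\qquad\rho=\max_{x\in\mathcal S}\|x-x^*\|_\infty\le2 .$$
By convexity, $x^*+\frac{\epsilon}{\epsilon+\Delta(z)}(z-x^*)\in\mathcal S$ for every $z\in\mathcal K$. Hence
$$\|z-x^*\|_\infty\le\rho\,\big(1+\Delta(z)/\epsilon\big).\tag{2}$$

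We claim that some bin $b$ has scale $r\ge\rho/2$ and $\Delta(x_b)\le2\epsilon$. If $\rho<\epsilon$, a bin at $P(\mathcal K)$ works. Otherwise, let $r$ be the largest scale that is at most $\rho$. Over the convex set $\mathcal S$, some coordinate ranges through an interval of length at least $r$. So $\mathcal S$ meets a slice $C$ at scale $r$, and a bin at $P(C)$ works.

Apply (2) to $z$ and to $x_b$, and use $\|z-x_b\|\le2$:
$$\|z-x_b\|^2\le2\sqrt d\,\|z-x_b\|_\infty\le4\sqrt d\,r\,\big(4+\Delta(z)/\epsilon\big).$$
The left side of (1) is therefore at most $2\epsilon-\Delta(z)+4\epsilon+\Delta(z)=6\epsilon$. ∎

*Proof of the upper bounds in Theorem 4.* Take the net from the proof of Lemma 5, so that $|Z|\le2^{O(d)}\epsilon^{-d}$. Since $m+2\ge d/2$, all our factors $2^{O(d)}$ are at most $A^{m+2}$ for an absolute constant $A\geq1$. Theorem 7 and Lemma 8 give
$$\mathsf{FullSwapReg}\le7\epsilon T+A^{m+2}\epsilon^{-(m+1)}\log^2(2/\epsilon).$$
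Let $\epsilon$ be the least power of two that is at least $A(\log^2T/T)^{1/(m+2)}$. If $\epsilon\le1$, this bound is $O(\epsilon T)$. If $\epsilon>1$, any fixed action has regret at most $2T\le2\epsilon T$. In both cases the regret is $O(T^{(m+1)/(m+2)}\log T)$. The three values of $m$ give the three rows. ∎

Appendix A verifies the running time, which completes the proof of Theorem 1.

## 6 Lower Bounds

In this section and in Appendices B and C, constants $C$ and asymptotic notation may depend on $d$. The integer $J$ is sufficiently large in terms of $d$.

**The traversal.** Fix $D\ge1$ and put $\delta=2^{-J}$. A *cell of level $j$*, for $0\le j\le J$, is a dyadic subcube of $[0,1]^D$ with side $2^j\delta$. A cell $Q$ has center $c_Q$ and diameter $\rho_Q$. The $N=\delta^{-D}$ cells of level $0$ are *leaves*, and the whole cube is the *root*. Number the leaves in depth-first order, so that the leaves of each cell are consecutive. Let $\mu_i$ be the center of leaf $i$.

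The adversary visits the leaves in order, and either skips a leaf or plays a *phase* there. In each round $t$ of phase $i$ it draws an independent uniform sign $\xi_t$. The phase ends when its signs sum to $\pm M$, where $M$ is an integer parameter. Let $S_i\in\{\pm1\}$ be the sign of that sum, with $S_i=0$ for a skipped leaf.

At prescribed points between leaves, the adversary also draws independent *auxiliary variables*. Those drawn so far decide whether the next leaf is skipped. After the last leaf, all losses are zero. The whole traversal is sampled in advance, even if it outlasts round $T$.

Let $\mathbb E_t$ denote expectation given everything drawn before $\xi_t$. A simple random walk at $s$ has expected exit sign $s/M$. So, for $t$ in phase $i$ and any bounded function $F$ of the auxiliary variables,
$$\mathbb E_t[\xi_tS_k]=\mathbf 1[k=i]/M,\qquad\mathbb E_t[\xi_tF]=0.\tag{3}$$

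**Lemma 9.** *Suppose that $T\le NM^2/16$, and that with probability at least $1/2$ at most half the leaves are skipped. Let $\phi$ be a swap function determined by the adversary's randomness. Suppose that*
$$\mathbb E_t[\ell_t(x)-\ell_t(\phi(x))]\ge\gamma\geq 0$$
*for every action $x$ and every round $t$ of every phase. Then every learner has expected swap regret at least $\gamma T/4$.*

*Proof.* By Kolmogorov's inequality, a phase lasts at least $M^2/4$ rounds with probability at least $3/4$. Given the auxiliary variables, Markov's inequality shows that at least half the phases are this long with probability at least $1/2$. So the traversal lasts at least $T$ rounds with probability at least $1/4$.

The distribution $\mathbf x_t$ depends only on the past and on the learner's independent randomness. Hence $\phi$ gains at least $\gamma$ in conditional expectation in each round of the traversal, and $0$ afterwards. ∎

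We always choose the least $J$ with $T\le NM^2/16$. Then $J=\Theta(\log T)$.

**A Whitney partition.** Fix $p\in[0,1]^D$ and a level $j_0$. Call a cell $Q$ *far* if $\|p-c_Q\|\ge2\rho_Q$, and *near* otherwise. Starting from the root, repeatedly split every near cell of level above $j_0$. Call the resulting partition $\mathcal W_{j_0}(p)$. It has three properties.

- **(W1)** If a cell $Q$ contains a member of the partition, then $\|p-\mu\|\le5\rho_Q$ for all $\mu\in Q$. This holds because $Q$ is the root or has a near parent.
- **(W2)** It has $O(1)$ members of each level, by (W1). So it has $O(J)$ members, of which $O(1)$ are near.
- **(W3)** For a far cell $W$, let $e_W$ be the unit vector from $p$ toward $c_W$. By the triangle inequality, every $\mu\in W$ satisfies $\|\mu-p\|\ge\rho_W$ and $\langle e_W,\mu-p\rangle\ge\frac12\|\mu-p\|$.

### 6.1 Convex losses

Let $D=d-1\ge1$. Actions are pairs $(p,a)\in[0,1]^D\times[-1,1]$. Put $\beta=1/J$ for $\mathcal L_{\rm cvx}$ and $\beta=1$ for $\mathcal L_{\rm sm}$. Let $\epsilon=\delta^{1+\beta}$ and $M=1/\epsilon$, which is an integer. No leaf is skipped.

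The losses ask the learner to place $p$ near $\mu_i$, and to match $a$ to a random function $g_i(p)$. Each finished cell adds a bump to this function. To keep the losses convex, the bump is erased once the traversal has moved far away.

Fix a smooth $\psi:\mathbb R^D\to[0,1]$ that equals $1$ on the ball of radius $5$ and vanishes outside the ball of radius $6$. For a non-root cell $Q$ of level $j$, let $\hat Q$ be its ancestor of level $\min(2j+1,J)$, and define
$$\psi_Q(p)=\psi\Big(\frac{p-c_Q}{\rho_Q}\Big),\qquad\theta_Q=\theta_j=J^{-2}\Big(\frac{j+1}J\Big)^{2\log_2J}.$$
Then $\theta_0\le\theta_j\le J^{-2}$ and $\theta_j=J^{-2}\theta_{2j+1}$.

When the traversal finishes $Q$, the adversary draws $\zeta_Q$ uniformly from $[-1,1]$. Let
$$g_i(p)=\sum_Q\theta_Q\zeta_Q\psi_Q(p),$$
where the sum is over cells $Q$ finished before leaf $i$ such that $\hat Q$ contains leaf $i$. With $\alpha=J^{-2}$ and $R_i(p)=\sqrt{\delta^2+\|p-\mu_i\|^2}$, the loss in phase $i$ is
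$$\ell_t(p,a)=f_i(p,a)+\xi_ta,\qquad f_i(p,a)=R_i(p)^{1+\beta}+\alpha\delta R_i(p)^\beta\big(g_i(p)-a\big)^2 .$$

**Lemma 10.** *These losses are convex and $O(1)$-Lipschitz. For $\beta=1$ they are also $O(1)$-smooth. They satisfy the hypothesis of Lemma 9 with $\gamma=\epsilon\exp(-O(\log^2J))$.*

The proof is in Appendix B.

*Proof of the first two lower bounds in Theorem 4.* Rescale the domain and the losses by constants to meet our normalizations. For $\beta=1/J$ we have $\epsilon=\delta/2$ and $NM^2=4\delta^{-(d+1)}$, so $\epsilon=\Theta(T^{-1/(d+1)})$. For $\beta=1$ we have $\epsilon=\delta^2$ and $NM^2=\delta^{-(d+3)}$, so $\epsilon=\Theta(T^{-2/(d+3)})$. Now apply Lemmas 9 and 10. ∎

### 6.2 Structured games

Let $D=d-3\ge1$ and $M=\delta^{-4}$. Actions are pairs $(P,a)$, where $P=(p,h)$ lies in the box $\mathcal P=[0,1]^D\times[0,D]$ and $a\in[-1,1]$. Lift each leaf to the point $Y_i=(\mu_i,\|\mu_i\|^2)\in\mathcal P$. The loss in phase $i$ is
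$$\ell_t(P,a)=\|P-Y_i\|^2-\|Y_i\|^2+\xi_ta=\big\langle(P,\|P\|^2,a),\,(-2Y_i,1,\xi_t)\big\rangle,$$
an inner product in $\mathbb R^d$.

The adversary tosses one coin on entering each cell $Q$ and another on leaving it, even if the leaves of $Q$ are skipped. Each coin shows heads with probability $q=J^{-2D-2}$. After heads, all remaining leaves whose centers are within $J^2\rho_Q$ of $c_Q$ are skipped.

**Lemma 11.** *This adversary satisfies the hypotheses of Lemma 9 with $\gamma=\Omega(q^2\delta^4)$.*

The proof is in Appendix C.

*Proof of Theorem 3.* Here $NM^2=\delta^{-(d+5)}$, so Lemmas 9 and 11 give regret $\Omega(q^2T^{1-4/(d+5)})$. The Adversary uses finitely many vectors, including $0$. Restrict the Learner to a $T^{-2}$-net of its actions and round $\phi$ to this net, which changes the total gain by $O(1/T)$. Finally, negate the losses and scale the vectors into the unit ball. ∎

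## Appendix A: Analysis of Algorithm 1

*Proof of Theorem 7.* The set $\{(\Phi_{b,t}(f))_b:f\in\mathcal L\}$ is convex. By (1), it misses the open orthant $(\gamma,\infty)^{\mathcal B}$. A separating hyperplane has a nonnegative normal vector, and normalizing this vector gives $w_t$.

Fix a bin $b$ and put $G_t(z)=w_t[b](\ell_t(x_b)-\ell_t(z))$. Then $\eta_b|G_t(z)|\le1$ and $G_t(z)^2\le w_t[b]\|z-x_b\|^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\ln\mathbb E_{z\sim q_{b,t}}e^{\eta_bG_t(z)}\le\eta_bw_t[b]\,\Phi_{b,t}(\ell_t).$$
Summed over $t$, the left side telescopes to $\ln\big(|Z|^{-1}\sum_ze^{\eta_b\sum_tG_t(z)}\big)$. Therefore
$$\max_{z\in Z}\sum_tG_t(z)\le\frac{\ln|Z|}{\eta_b}+\sum_tw_t[b]\,\Phi_{b,t}(\ell_t).$$
Now sum over $b$. By Step 2, the last terms total at most $\gamma T$. Rounding each $\phi(x_b)$ to $Z$ changes the gain of a swap function $\phi$ by at most $\epsilon T$. ∎

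**Sampled actions.** Hu, Schneider and Wu (2026) measure regret on sampled actions. For that version, sample $b_t\sim w_t$ and replace $w_s[b]$ by $\mathbf 1[b_s=b]$ in Step 1. The same proof bounds the expected regret. Lemma 9 also applies unchanged.

**Running time.** For the choice of $\epsilon\le1$ in Section 5, both $|\mathcal B|$ and $|Z|$ are $T^{O(1)}$. It suffices to solve Step 2 to additive accuracy $1/T$. For linear losses, this means minimizing the convex function
$$\Big\|\sum_bw[b]\big(x_b-\mathbb E_{q_{b,t}}z\big)\Big\|+\sum_bw[b]\,\eta_b\,\mathbb E_{q_{b,t}}\|z-x_b\|^2$$
over the simplex.

For $\mathcal L_{\rm cvx}$, represent $f$ by values $f_z$ and vectors $g_z$ at the net points and bin actions. Fix one value to be $0$, and impose
$$\|g_z\|\le1,\qquad f_{z'}-f_z-\langle g_z,z'-z\rangle\ge0 .$$
Every loss has such a representation up to an additive constant. Conversely, every feasible point extends to the convex $1$-Lipschitz function $\max_z(f_z+\langle g_z,\cdot-z\rangle)$. Step 2 is thus a bilinear saddle-point problem over explicit convex sets of polynomial size.

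For $\mathcal L_{\rm sm}$, also bound the displayed difference above by $\frac12\|z'-z\|^2$. Using the vector $g_z$ of a nearest net point, the extension satisfies the upper smoothness inequality up to an additive $O(\epsilon)$. The proofs of Lemmas 5 and 8 then give (1) with $\gamma=O(\epsilon)$, which changes only the constant in the regret.

## Appendix B: Proof of Lemma 10

### B.1 Convexity

Fix $i$, and write $R=R_i(p)\ge\delta$ and $V=\delta R^\beta$. Each $p$ lies in the support of $O(1)$ bumps per level. Hence any partial sum of the terms $\theta_Q\zeta_Q\psi_Q(p)$ is $O(1/J)$, and in particular $|g_i|\le1/2$.

Suppose a cell $Q$ of level $j$ occurs in $g_i$ and has $p$ in its support. Then $\|p-\mu_i\|\le6\rho_Q+\rho_{\hat Q}\le C4^j\delta$, so $\delta R\le C\rho_Q^2$. Summing over these cells gives
$$\|\nabla g_i\|\le(\delta R)^{-1/2},\qquad\|\nabla^2g_i\|\le(\delta R)^{-1}.$$
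Also $\|\nabla V\|\le V/R$ and $\|\nabla^2V\|\le CV/R^2$. So the function $H=V\cdot(g_i-a)^2$ satisfies
$$\|\nabla_pH\|,\ \|\nabla_p\partial_aH\|\le\frac{CV}{\sqrt{\delta R}},\qquad\|\nabla_p^2H\|\le\frac{CV}{\delta R},\qquad\partial_a^2H=2V.$$

The eigenvalues of $\nabla^2R^{1+\beta}$ lie between $\beta$ and $2$ times $R^{\beta-1}=V/(\delta R)$. For a direction $(v,s)$, put $y=\|v\|/\sqrt{\delta R}$. The second derivative of $f_i$ in this direction is at least
$$V\big(\beta y^2-C\alpha y^2-C\alpha y|s|+2\alpha s^2\big),$$
which is nonnegative because $\alpha\le\beta/J$. It is at most
$$CV(y^2+\alpha s^2).\tag{4}$$
For $\beta=1$ we have $Vy^2=\|v\|^2$, which gives smoothness. Finally,
$$-\nabla_pf_i=R^\beta\Big((1+\beta)\frac{\mu_i-p}R+O(\alpha)\Big),\qquad-\partial_af_i=2\alpha V(g_i-a),\tag{5}$$
so the losses are $O(1)$-Lipschitz.

### B.2 The swap function

Fix an action $(p,a)$. Put $X_i=g_i(p)-a$ and $\mathcal W=\mathcal W_0(p)$. The swap has three components.

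**Moving $a$ toward $g_i(p)$.** Erasures prevent $X_i$ from being a martingale. We correct for them by a discrete Girsanov change of measure.

List the non-root cells in the order they finish, with children before parents. Start from $X=-a$ and $\Lambda=1$. At cell $Q$, define
$$b_Q=\sum_{Q':\,\widehat{Q'}=Q}\theta_{Q'}\zeta_{Q'}\psi_{Q'}(p),$$
and update
$$X\leftarrow X+\theta_Q\psi_Q(p)\zeta_Q-b_Q,\qquad\Lambda\leftarrow\Lambda\cdot(1+3b_Q\zeta_Q/\theta_Q).$$
During phase $i$, the running value of $X$ is $X_i$. Let $\Lambda_i$ be the running value of $\Lambda$.

The number $b_Q$ is determined before $\zeta_Q$ is drawn. If $b_Q\ne0$, then $p$ lies in the support of the bump of a proper descendant of $Q$. In that case $\|p-c_Q\|\le3.5\rho_Q$, so $\psi_Q(p)=1$. Since $\mathbb E\zeta_Q^2=1/3$, averaging over $\zeta_Q$ gives
$$\mathbb E\big[(1+3b_Q\zeta_Q/\theta_Q)(X+\theta_Q\psi_Q(p)\zeta_Q-b_Q)\big]=X-b_Q+b_Q\psi_Q(p)=X .$$
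Thus $\Lambda X$ is a martingale.

Only $O(J)$ cells have $b_Q\neq0$, and each satisfies $|b_Q|\le CJ^{-2}\theta_Q$. So $\Lambda$ stays in $[\frac12,2]$. Write the final values of $\Lambda$ and $X$ as $\Lambda^*$ and $G-a$, where $|G|\le1/2$. For $t$ in phase $i$,
$$\mathbb E_t[\Lambda^*(G-a)]=\Lambda_iX_i.\tag{6}$$

**Moving $p$.** Put $\tau=\theta_0/J^2$, and call leaf $i$ a *hit* if $|X_i|\le\tau$. If there is a hit and the last one lies in a far member $W$ of $\mathcal W$, let $e=e_W$. Otherwise let $e=0$.

Suppose leaf $i$ is a hit in a far member $W$. We claim that, given the history at any round of phase $i$,
$$\Pr[e\ne e_W]=O(1/J).\tag{7}$$

To see this, let $k$ be a leaf after $W$, and let $Q$ be the largest cell that contains leaf $i$ but not leaf $k$. Then $Q\supseteq W$, so $\psi_Q(p)=1$ by (W1). The variable $\zeta_Q$ is drawn after phase $i$ and before phase $k$. The parent of $Q$ contains leaf $k$, so $\hat Q$ does too. Thus $X_k$ is an affine form in the auxiliary variables, with coefficient $\theta_Q\ge\theta_0$ on the undrawn variable $\zeta_Q$. The conditional probability that $|X_k|\le\tau$ is therefore at most $\tau/\theta_0=J^{-2}$.

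As $k$ varies, the affine form changes only when a cell $Q'$ with $\psi_{Q'}(p)\ne0$ finishes. So there are only $O(J)$ distinct forms, and a union bound proves (7).

**Exploiting the noise.** Let $S$ be the sum of $S_k$ over the near members $k$ of $\mathcal W$, all of which are leaves. By (W2), $|S|\le C$.

We now define
$$\phi(p,a)=\big(p+\alpha\tau^7\delta e,\ \ a+\tau^4\Lambda^*(G-a)-\tau^6S\big).$$
This is a valid action. The first coordinate stays fixed or moves part of the way toward a cell center. For the second, $|a+\tau^4\Lambda^*(G-a)|\le1-\tau^4/4$ and $\tau^6|S|\le\tau^4/4$.

### B.3 The gain in one round

Let $t$ lie in phase $i$, and evaluate $R$ and $V$ at $p$. Expanding $f_i$ at $(p,a)$ splits $\mathbb E_t[\ell_t(p,a)-\ell_t(\phi(p,a))]$ into four terms.

1. *The first-order term in $a$.* By (5) and (6), it is at least
$$\alpha V\big(\tau^4X_i^2-C\tau^6|X_i|\big)\ge\alpha V\big(\tfrac12\tau^4X_i^2-O(\tau^8)\big).$$
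2. *The first-order term in $p$.* By (5), it equals $\alpha V\tau^7\chi$, where
$$\chi=(1+\beta)\,\mathbb E_t\langle e,\mu_i-p\rangle/R+O(\alpha)\ge-3 .$$
If $i$ is a hit in a far member $W$, then (W3) gives $\langle e_W,\mu_i-p\rangle/R\ge1/(2\sqrt2)$. By (7), $\chi\ge1/4$ in this case.
3. *The Taylor remainder.* Along the move, $R$ changes by a factor of at most $2$. By (4), the remainder has size at most $CV(\alpha^2\tau^{14}+\alpha\tau^8)=O(\alpha V\tau^8)$.
4. *The noise term.* By (3), it equals $\tau^6\epsilon$ if leaf $i$ is a near member of $\mathcal W$, and $0$ otherwise. In the first case $V\le C\epsilon$, so the term is at least $\alpha V\tau^6$.

The expected gain is therefore at least
$$\alpha V\Big(\tfrac12\tau^4X_i^2+\tau^7\chi+\tau^6\,\mathbf 1[i\text{ is a near member}]-O(\tau^8)\Big).$$
If $i$ is a near member or is not a hit, the bracket is at least $\frac12\tau^6-3\tau^7-O(\tau^8)$. Otherwise $i$ is a hit in a far member, and the bracket is at least $\frac14\tau^7-O(\tau^8)$. In every case it is at least $\tau^7/8$.

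Since $V\ge\epsilon$ and $\tau=J^{-4-2\log_2J}$, we may take $\gamma=\alpha\tau^7\epsilon/8=\epsilon\exp(-O(\log^2J))$. ∎

## Appendix C: Proof of Lemma 11

Only $O(J\cdot J^{2D})$ coins can cause a given leaf to be skipped. So each leaf is skipped with probability $O(1/J)$, and Markov's inequality gives the condition on skipped leaves in Lemma 9.

Fix an action $(P,a)$ with $P=(p,h)$, and put $\omega=h-\|p\|^2\le D$. For the current leaf $i$, write $u=\mu_i-p$. Any pair $(A,v)\in\mathbb R\times\mathbb R^D$ defines a vector $U=(v-2Ap,A)$ with
$$\langle U,Y_i-P\rangle=A(\|u\|^2-\omega)+\langle v,u\rangle.\tag{8}$$

We will construct $U$ from the coins so that $\|U\|\le B:=C/q$. We then swap $P$ to $P'=\Pi_{\mathcal P}(P+\delta^2U/B^2)$. Projection does not increase the distance to $Y_i$, so
$$\mathbb E_t\big[\|P-Y_i\|^2-\|P'-Y_i\|^2\big]\ge\frac{\delta^2}{B^2}\Big(2\langle\mathbb E_tU,Y_i-P\rangle-\delta^2\Big).\tag{9}$$
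We show that the total gain is always at least $\gamma=\delta^4/B^2$.

**Case 1: $\omega\le50D\delta^2$.** Take $(A,v)=(1,0)$. Let $I$ be the set of leaves $k$ with $\|\mu_k-p\|^2\le51D\delta^2$, so that $1\le|I|\le C$. Swap $a$ to $-|I|^{-1}\sum_{k\in I}S_k$.

If $i\notin I$, then (8) is at least $\delta^2$. So (9) is at least $\gamma$, and the noise contributes $0$ by (3). If $i\in I$, then (9) is at least $-C\gamma$, and the noise contributes $\delta^4/|I|$. The sum exceeds $\gamma$ for large $J$.

**Case 2: $\omega>50D\delta^2$.** Leave $a$ unchanged. Let $j_0$ be the largest level whose cells have squared diameter at most $\omega/50$, and put $\mathcal W=\mathcal W_{j_0}(p)$. Since $j_0<J$, every $W\in\mathcal W$ satisfies $\omega\le200\rho_W^2$.

We define a process $(A,v)$ that starts at $(-1,0)$. It changes only at the coins of members of $\mathcal W$, and it freezes after the first of these shows heads. At a coin of $W$, set $v'=20\rho_We_W$ if this is the entry coin of a far cell, and $v'=0$ otherwise. The update is
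$$(A,v)\leftarrow\begin{cases}\Big(\dfrac{A-J^{-3/2}}{1-q},\ v'\Big)&\text{on tails},\\[2ex]\Big(\dfrac{J^{-3/2}}q,\ \dfrac{v-(1-q)v'}q\Big)&\text{on heads}.\end{cases}$$
This process is a martingale.

By (W2) there are $O(J)$ updates, so $A\in[-2,-1]$ until the process freezes. Until then, $v=0$ just before each entry coin, and $\|v\|\le20\rho_W$ just before the exit coin of $W$. So if the process freezes at $W$, then $\|v\|\le20\rho_W/q$.

Let $U$ be given by the final value of $(A,v)$. Then $\|U\|\le C/q$, and $\mathbb E_tU$ is given by the current value. We check that (8), at the current value, is at least $\delta^2$ in every phase.

- *The process is not frozen, and the leaf lies in a near member $W$.* Here $v=0$, and $\|u\|^2\le25\rho_W^2\le\omega/2$ by (W1). So (8) is at least $\omega/2\ge\delta^2$.
- *The process is not frozen, and the leaf lies in a far member $W$.* By (W3) and (W1), $\langle v,u\rangle\ge10\rho_W\|u\|\ge2\|u\|^2$. Since $A\in[-2,-1]$, (8) is at least $\omega\ge\delta^2$.
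- *The process froze at a coin of $W$.* The current leaf was not skipped, so $\|u\|\ge J^2\rho_W/2$. In particular $\omega\le\|u\|^2/2$. Hence (8) is at least
$$\frac{\|u\|}q\Big(\tfrac12J^{-3/2}\|u\|-20\rho_W\Big)\ge\frac{\|u\|\rho_W}q\Big(\frac{\sqrt J}4-20\Big)\ge\delta^2 .$$

By (9), the gain is at least $\gamma=\Omega(q^2\delta^4)$ in every round of every phase. ∎
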